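# Asymptotically Optimal Spectral Differentiation of Bandlimited Functions from Rounded Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ have wavenumbers at most $K\ge1$ and amplitude at most $1$ on the real line, and suppose its values on $[-1,1]$ are available with error $u$. We find the least worst-case error with which $f^{(m)}$ can be computed on the interval, by any algorithm on any grid. For fixed $m$ and $u\to0$, it is asymptotic to $uN^{2m}/(2m-1)!!$, uniformly in $K$, where $N$ solves a balancing equation that does not involve $m$. If $K\le1/u$, a single mapped Chebyshev method attains this error asymptotically for every fixed $m$, with asymptotically the fewest points possible. Its grid comes from equal spacing along an ellipse. If also $K/\log(1/u)\to\infty$, the best tuning of the Kosloff–Tal-Ezer mapping misses the optimum by the factor $(\pi/2)^m$ and uses $\sqrt2$ times as many points. Arithmetic performed on the samples is taken to be exact.

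## 1 Introduction

Differentiating $m$ times at the Chebyshev points $\xi_j=\cos(j\pi/n)$, $0\le j\le n$, amplifies errors in the data by a factor of order $n^{2m}$. A change of variable can reduce the amplification. Let $\xi=h(x)$ be an odd, increasing, analytic map of $I=[-1,1]$ onto itself. The *mapped Chebyshev method* samples $f$ at $x_j=h^{-1}(\xi_j)$, forms the polynomial $p$ of degree at most $n$ that takes the sampled values at the $\xi_j$, and returns $(p\circ h)^{(m)}$. The discrete cosine transform and the chain rule give the result on the grid in $O(n\log n)$ operations.

The standard map is that of Kosloff and Tal-Ezer [11], with its parameter tied to the unit roundoff $u$ as in Don and Solomonoff [7]:

$$h(x)=\frac{\sin(x\arcsin\alpha)}{\alpha},\qquad \left(\frac{1-\sqrt{1-\alpha^2}}{\alpha}\right)^n=u. \tag{1.1}$$

Viswanath [16] pointed out that the usual justification of (1.1) is incomplete. He argued that rounding and discretization errors acquire matching factors with each derivative, so that one balancing equation should serve for all $m$. His argument leaves constants and powers of $n$ undetermined. It also leaves open how small the total error can be when the map, the grid, and the algorithm are all free. We answer that question for bandlimited functions in the limit $u\to0$.

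Let $\mathcal B_K$ be the class of entire functions that are real on $\mathbb R$ and satisfy $|f(z)|\le e^{K|\operatorname{Im}z|}$. Equivalently, $f$ is real on $\mathbb R$, bounded there by $1$, and of exponential type at most $K$ [3, Theorem 6.2.4]. The class contains the test functions $\sin Kx$ of [16]. A *method* consists of finitely many points $x_j\in I$ and an arbitrary rule $\mathcal A$ that turns data $\hat f_j$ into a function on $I$. Its *error* is

$$\sup\left\{\|f^{(m)}-\mathcal A(\hat f)\|:\ f\in\mathcal B_K,\ |\hat f_j-f(x_j)|\le u\right\},$$

where $\|\cdot\|$ is the supremum norm on $I$. Let $E_m(K,u)$ be the infimum of the error over all methods. In this model, rounding enters through the samples. Our lower bounds therefore hold for any arithmetic, while our upper bounds do not count rounding in the evaluation of $\mathcal A$.

Put $L=\log(1/u)$ and $\delta=(\log L)/L$. Define

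$$J(N)=\int_0^{\operatorname{arcsinh}(N/K)}\sqrt{N^2-K^2\sinh^2s}\,ds,\qquad Z(N)=\frac1\pi\int_0^\pi\sqrt{N^2+K^2\sin^2\psi}\,d\psi .$$

Let $N$ be the solution of the balancing equation

$$J(N)=L. \tag{1.2}$$

For fixed $m\ge1$ and small $u$, we prove that

$$E_m(K,u)=\frac{uN^{2m}}{(2m-1)!!}\,\bigl(1+O(\delta)\bigr)\qquad\text{uniformly for }K\ge1. \tag{1.3}$$

When $K/L\to\infty$, we have $N^2\sim4KL/\pi$.

For $K\le1/u$, the error (1.3) is attained by the mapped Chebyshev method with

$$h(\cos\psi)=\cos\frac{\pi S(\psi)}{S(\pi)},\qquad S(\psi)=\int_0^\psi\sqrt{\kappa^2+\sin^2t}\,dt. \tag{1.4}$$

Here $S$ is arc length on the ellipse $(b\cos\psi,\kappa\sin\psi)$, where $b=\sqrt{1+\kappa^2}$. The grid is obtained by dividing the upper half of the ellipse into equal arcs, projecting onto the major axis, and rescaling to $I$. Neither $\kappa$ nor $n$ depends on $m$. The method uses $Z(N)(1+O(\delta))$ points, and no method of comparable accuracy can use asymptotically fewer. When $K/L\to\infty$, this amounts to two points per wavelength.

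We also determine the best parameter in the Kosloff–Tal-Ezer map when $K\le1/u$ and $K/L\to\infty$. With $2/\rho$ points per wavelength, for fixed $0<\rho<1$, the choice (1.1) gives an error $K^mu^{\sqrt{1-\rho^2}+o(1)}$, which is too large by a power of $u$. The right balance is

$$\left(\frac{1-\sqrt{1-\alpha^2}}{\alpha}\right)^n=u^{(1+o(1))/\sqrt{1-\rho^2}}. \tag{1.5}$$

Thus the best parameter is independent of $m$ to leading order, as argued in [16], but it depends on the resolution. Even with the best $n$ and $\alpha$, the error is $((\pi/2)^m+o(1))E_m(K,u)$.

The approximation properties of the map (1.1) have been studied in [1, 2, 12], and Hale and Trefethen [9] developed other conformal maps for quadrature. A different approach uses prolate spheroidal functions. Kong and Rokhlin [10] and Wang, Zhang, and Zhang [17] report high resolution and reduced spectral radii for prolate differentiation matrices. The integrals $J$ and $Z$ are of the kind familiar from the asymptotics of those functions [5].

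We claim no novelty for the idea of an elliptic integral map. Boyd [6] proposed such a map, observed that its grid approximates the prolate grid, and conjectured that mapped polynomials can supply the benefits of a prolate basis. Our results establish a precise form of that expectation for differentiation. The closest optimality theorem known to us is due to Melkman [13], who characterized the $n$-widths of a bandlimited class in the supremum norm and attained them by interpolation. It concerns function values and exact data. Our lower bounds use the standard principle of optimal recovery [14] that no method can distinguish $f$ from $-f$ when both are compatible with zero data.

Section 2 analyzes rounding error for a class of maps containing (1.1) and (1.4). Section 3 bounds the discretization error of (1.4). Section 4 uses Mathieu functions to prove the lower bounds, and Section 5 treats the Kosloff–Tal-Ezer map.

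Throughout, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $m$ and on parameters declared to be fixed. We assume $u$ is sufficiently small in terms of the same quantities. These constants are not evaluated, so we make no numerical claim for a particular precision.

## 2 Rounding error analysis of mapped differentiation

Let $p$ and $\hat p$ interpolate the exact and the perturbed samples. The total error is the sum of the *discretization error* $(f-p\circ h)^{(m)}$ and the *rounding error* $((p-\hat p)\circ h)^{(m)}$.

We need two classical facts about a real polynomial $p$ of degree at most $n$ with $|p(\xi_j)|\le1$ for all $j$. The first is the bound on the Lebesgue constant [15, Theorem 15.2],

$$\|p\|\le\Lambda_n:=1+\tfrac2\pi\log(n+1).$$

The second is the inequality of Duffin and Schaeffer [8],

$$\|p^{(k)}\|\le T_n^{(k)}(1)=\prod_{j=0}^{k-1}\frac{n^2-j^2}{2j+1},\qquad 1\le k\le n, \tag{2.1}$$

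where $T_n$ is the Chebyshev polynomial.

Let $\sigma\ge1$, $0<M\le n$, and $0<\epsilon\le1/2$. In this section we assume that $h$ is analytic in the rectangle

$$U=\{-1/2<\operatorname{Re}z<1+\epsilon,\ |\operatorname{Im}z|<1/2\}$$

and satisfies

$$\frac{n^2h'(z)^2}{1-h(z)^2}=\sigma^2+\frac{M^2a(z)}{2(1-z)}. \tag{2.2}$$

Here $a$ is analytic in $U$, $a(1)=1$, and $|a|$ is bounded by an absolute constant. The parameter $\sigma$ measures resolution in the interior, and $M$ is the effective polynomial degree at the edge. We assume that

$$\mu=\min\left(M\sqrt\epsilon,\ M^2/\sigma\right)$$

exceeds a sufficiently large constant. For $0\le x\le1$, put

$$\theta(x)=n\arccos h(x),\qquad \eta=M\sqrt{1-x}.$$

Let $\mathcal E_n=\{\cos\phi:|\operatorname{Im}\phi|\le1/n\}$.

**Lemma 1.** *If $r$ is analytic in a neighborhood of $\mathcal E_n$ and $0\le x\le1$, then*

$$|(r\circ h)^{(m)}(x)|\le C\left(\sigma+\frac{M^2}{1+\eta}\right)^m\max_{|\theta-\theta(x)|\le1}|r(\cos(\theta/n))|.$$

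*In particular, $\|(r\circ h)^{(m)}\|\le CM^{2m}\max_{\mathcal E_n}|r|$.*

*Proof.* Put $d=1-x$ and $R=c/(\sigma+M^2/(1+\eta))$, with $c$ small. Then $R<1/2$, and

$$R\le c/M^2+c\sqrt d/M\le d+M^{-2}<d+\epsilon.$$

So the disk $|z-x|\le R$ lies in $U$. Along any radius, extend $\theta$ continuously so that $h=\cos(\theta/n)$. By (2.2), except at isolated points,

$$|\theta'(z)|\le\sigma+CM|1-z|^{-1/2}. \tag{2.3}$$

The integral of $|1-z|^{-1/2}$ along a radius is at most $C\min(\sqrt R,R/\sqrt d)$. Hence

$$|\theta(z)-\theta(x)|\le c+C\min\left(\sqrt{c(1+\eta)},\ c(1+\eta)/\eta\right)\le1$$

if $c$ is small enough. Cauchy's estimate proves the first assertion. The second follows because $\sigma\le M^2$ and $h$ is odd. ∎

The next theorem gives the amplification of rounding errors with its sharp constant.

**Theorem 2.** *Under the assumptions of this section,*

$$(T_n\circ h)^{(m)}(1)=\frac{M^{2m}}{(2m-1)!!}\left(1+O(\mu^{-2})\right).$$

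*If also $\sigma\Lambda_n\le\frac34M^2$, then every real polynomial $p$ of degree at most $n$ with $|p(\xi_j)|\le1$ satisfies*

$$\|(p\circ h)^{(m)}\|\le\frac{M^{2m}}{(2m-1)!!}\left(1+O(\mu^{-2})\right).$$

*Proof.* By symmetry, we may take $0\le x\le1$. We consider $\eta\ge\eta_0$ and $\eta\le\eta_0$ separately, where $\eta_0$ is a constant chosen below.

The function $G(\theta)=p(\cos(\theta/n))$ is even, has exponential type at most $1$, and is bounded by $\Lambda_n$ on $\mathbb R$. Therefore $|G|\le e\Lambda_n$ for $|\operatorname{Im}\theta|\le1$, and Bernstein's inequality gives $|G'|\le\Lambda_n$ on $\mathbb R$. The odd function $G/\sin\theta$ is bounded away from its poles, so it has the expansion

$$\frac{G(\theta)}{\sin\theta}=\frac{G(0)}\theta+\sum_{j\ge1}(-1)^jG(j\pi)\frac{2\theta}{\theta^2-j^2\pi^2}.$$

Since $|G(j\pi)|\le1$, this gives $|G(\theta)|\le C\log(2+|\theta|)$ for $|\operatorname{Im}\theta|\le1$. The same bound follows for $G'$ on $\mathbb R$.

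By (2.3), $\theta(x)\le\eta^2+C\eta$. Lemma 1 now gives

$$|(p\circ h)^{(m)}(x)|\le C\sigma^m\Lambda_n+CM^{2m}\frac{\log(2+\eta)}{(1+\eta)^m}.$$

For $m\ge2$, the first term is at most $CM^{2m}/\mu$. For $m=1$, we use instead

$$|(p\circ h)'(x)|=|G'(\theta(x))\,\theta'(x)|\le\sigma\Lambda_n+CM^2\frac{\log(2+\eta)}\eta .$$

In both cases, the bound is at most $M^{2m}/(2m-1)!!$ for $\eta\ge\eta_0$, once $\eta_0$ and $\mu$ are large enough.

Near the edge, write $z=1-t/M^2$ with $t$ complex and $|t|\le\eta_0^2+1$. The Schwarz lemma in $|z-1|<\epsilon$ gives $a(z)=1+O(\mu^{-2})$. By (2.2),

$$\left(\frac{d\theta}{dt}\right)^2=\frac{a(z)+2t\sigma^2/M^4}{2t}=\frac{1+O(\mu^{-2})}{2t}.$$

Integrating from $t=0$ gives $\theta^2=2t(1+O(\mu^{-2}))$. Since $n\ge\mu$,

$$H(t):=n^2(1-h(z))=t+O(\mu^{-2}).$$

For $0\le t\le\eta_0^2$, Cauchy's estimates give $H'=1+O(\mu^{-2})$ and $H^{(k)}=O(\mu^{-2})$ for $2\le k\le m$. Apply the chain rule to $p(1-H(t)/n^2)$ and use (2.1) for $1\le k\le m$. The result is

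$$M^{-2m}(p\circ h)^{(m)}(x)=n^{-2m}p^{(m)}(h(x))+O(\mu^{-2}).$$

This step does not use the assumption on $\Lambda_n$. Both assertions now follow from (2.1). ∎

## 3 Discretization error

In this section we show that a slight increase in the right side of (1.2) makes the discretization error of the ellipse map negligible.

### 3.1 The balancing equation

Put $s_0=\operatorname{arcsinh}(N/K)$. The substitution $K\sinh s=N\tau$ gives

$$J(N)=N^2\int_0^1\sqrt{\frac{1-\tau^2}{K^2+N^2\tau^2}}\,d\tau .$$

Thus $J(N)/N$ increases with $N$, and (1.2) has a unique solution. This formula and the concavity of the original integrand show that, for all positive $N$ and $K$,

$$\frac{Ns_0}2\le J(N)\le Ns_0,\qquad \frac{\pi N^2}{4\sqrt{K^2+N^2}}\le J(N)\le\frac{\pi N^2}{4K}. \tag{3.1}$$

For $K\ge1$, the solution of (1.2) therefore satisfies $L\le N\operatorname{arcsinh}N$ and

$$c/\delta\le N\le C(L+\sqrt{KL}),\qquad N^2\ge\tfrac4\pi KL. \tag{3.2}$$

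If $K\ge L$, then

$$N^2=\tfrac4\pi KL\,(1+O(L/K)). \tag{3.3}$$

We also note that $Z$ is increasing, $Z(N)/N$ is decreasing, and

$$\max(N,2K/\pi)\le Z(N)\le N+2K/\pi. \tag{3.4}$$

### 3.2 The ellipse map

Assume $1\le K\le1/u$. Choose the parameters in (1.4) by

$$J(N_1)=L+3\log L,\qquad\kappa=N_1/K,\qquad n=\lceil Z(N_1)\rceil. \tag{3.5}$$

Set

$$\sigma=\frac{\pi n}{S(\pi)},\qquad M=\kappa\sigma,\qquad L_1=\frac\sigma K(L+3\log L).$$

We have $N\le N_1\le(1+3\delta)N$ and $1\le\sigma/K=n/Z(N_1)=1+O(\delta)$. Consequently,

$$N\le M=N(1+O(\delta)),\qquad n=Z(N)(1+O(\delta))\le C/u,\qquad L_1\le2L.$$

By homogeneity, (3.1) holds with $(K,N,J)$ replaced by $(\sigma,M,L_1)$.

In the upper half-plane, define

$$w(z)=\sqrt{1+\frac{\kappa^2}{1-z^2}},\qquad\Theta(z)=\sigma\int_0^zw(t)\,dt,\qquad v=\operatorname{Im}\Theta .$$

The radicand is real and nonpositive only for real $z$ with $1<|z|\le b$. We may therefore take $\operatorname{Re}w>0$. The function $\Theta$ extends continuously to the real axis, where it behaves as follows.

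- On $I$, it is real, with $\Theta(\pm1)=\pm n\pi/2$ and $h=\sin(\Theta/n)$.
- For $1\le|x|\le b$, its real part is $\pm n\pi/2$, and $v$ increases with $|x|$ from $0$ to $L_1$. The last value follows by substituting $x=\cosh s$.
- For $|x|\ge b$, we have $0\le w<1$ and $v=L_1$.

In particular, $\sin(\Theta/n)$ is real on $(-b,b)$. By reflection, $h$ extends analytically to

$$\Omega=\mathbb C\setminus\{x\in\mathbb R:|x|\ge b\}.$$

In the upper half-plane, the vertical derivative of $v$ is $\sigma\operatorname{Re}w>0$, so $v>0$ there. It follows that $h(z)\in I$ only when $z\in I$.

Equation (2.2) holds with $a(z)=2/(1+z)$ and

$$\epsilon=\min(b-1,1/2)\ge\min(\kappa^2,1)/3.$$

Since $M\kappa=M^2/\sigma\ge4L/\pi$, we obtain

$$\mu\ge c/\delta,\qquad\frac{\sigma\Lambda_n}{M^2}\le\frac\pi{4L}\left(\frac2\pi L+C\right)<\frac34. \tag{3.6}$$

Thus Section 2 applies. Also, $h'>0$ on $I$. At the endpoints, this follows from $H'(0)>0$ in the proof of Theorem 2.

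To bound the discretization error, we write Hermite's integral in the $x$-plane. The contour can then be large, because $h$ need not be one-to-one inside it.

**Lemma 3.** *Let $1\le K\le1/u$, choose the parameters by (3.5), and let $f\in\mathcal B_K$. Then $f-p\circ h=r\circ h$ on $I$, where $r$ is analytic near $\mathcal E_n$ and $\max_{\mathcal E_n}|r|\le Cu/L$.*

*Proof.* Let $\omega$ be the polynomial of degree $n+1$ defined by $\omega(\cos\phi)=\sin\phi\sin n\phi$. Its zeros are the $\xi_j$. Put $R=bL$, and let $\Gamma$ be the positively oriented boundary of $\Omega\cap\{|z|<R\}$, including both sides of each slit. Define

$$r(\xi)=\frac1{2\pi i}\int_\Gamma\frac{\omega(\xi)f(z)h'(z)}{\omega(h(z))\,(h(z)-\xi)}\,dz .$$

If $\xi=h(x)$, with $x\in I$ not a grid point, the only poles are at $x$ and the $x_j$. The residues sum to $f(x)-p(h(x))$. The identity extends to the grid points by continuity.

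We estimate the integral over the upper half of $\Gamma$. The lower half is its mirror image. On $|z|=R$, we have

$$|w-1|\le|w^2-1|\le2\kappa^2/R^2.$$

Moreover, (3.1) gives

$$\sigma\kappa^2/b=M\tanh(\operatorname{arcsinh}\kappa)\le2L_1\le4L.$$

Integrating $\sigma(w-1)$ along the circle from $z=R$ shows that

$$v(z)\ge L_1-8\pi+\sigma\operatorname{Im}z. \tag{3.7}$$

This inequality also holds on the slits. In particular, $h(\Gamma)$ lies outside $\mathcal E_n$, so $r$ is analytic near $\mathcal E_n$.

Write $\zeta=\pi/2-\Theta(z)/n$ and $\xi=\cos\phi$, with $|\operatorname{Im}\phi|\le1/n$. Then $h(z)=\cos\zeta$, and the expression under the integral sign becomes

$$f(z)\,\frac{\sin n\phi}{\sin n\zeta}\,\frac{\sin\phi}{\cos\phi-\cos\zeta}\,d\zeta .$$

By (3.7) and $\sigma\ge K$, the product of the first two factors has modulus at most $Ce^{-L_1}$. For the third factor, use

$$\frac{\sin\phi}{\cos\phi-\cos\zeta}=\frac12\left(\cot\frac{\zeta-\phi}2-\cot\frac{\zeta+\phi}2\right),\qquad\left|\cot\frac t2\right|\le1+\frac2{|\operatorname{Im}t|}. \tag{3.8}$$

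Since $S(\pi)\ge2b$, we have $\sigma R/n\le\pi L/2$. The integral of the modulus of the third factor over the semicircle is therefore at most

$$\int_0^\pi\left(1+\frac{2n}{1+\sigma R\sin\tau}\right)\frac{2\sigma R}n\,d\tau\le C\bigl(L+\log(2+\sigma R)\bigr)\le CL .$$

On each slit, $\zeta$ moves monotonically along a horizontal segment of length at most $\pi L/2$, with $|\operatorname{Im}(\zeta\pm\phi)|\ge1/n$. Each period of the cotangents contributes at most $C\log(n+1)\le CL$. The slits thus contribute at most $CL^2$. Altogether,

$$|r|\le CL^2e^{-L_1}\le Cu/L.\qquad∎$$

**Theorem 4.** *Fix $m\ge1$ and let $1\le K\le1/u$. The mapped Chebyshev method given by (1.4) and (3.5) uses $Z(N)(1+O(\delta))$ points, and its error is at most*

$$\frac{uN^{2m}}{(2m-1)!!}\,(1+O(\delta)).$$

*Proof.* Lemmas 1 and 3 bound the discretization error by $CuM^{2m}/L$. By (3.6), Theorem 2 applies to $(p-\hat p)/u$ and bounds the rounding error by $uM^{2m}(1+O(\delta^2))/(2m-1)!!$. Finally, $M=N(1+O(\delta))$. ∎

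## 4 Lower bounds for arbitrary methods

We now construct a function in $\mathcal B_K$ that is no larger than $u$ on $I$ and has a large derivative at the edge. It is a multiple of a Mathieu function in algebraic form.

**Lemma 5.** *Fix $A\ge2$ and let $K\ge1$. There are a number $M=N(1+O(\delta))$ and an entire function $Y$, real on $\mathbb R$ and of exponential type at most $K$, with the following properties.*

*(a) $|Y|\le1$ on $I$, and $|Y|\le5L^{1-A}/u$ on $\mathbb R$.*

*(b) $Y^{(m)}(1)=N^{2m}(1+O(\delta))/(2m-1)!!$.*

*(c) $Y$ has $k=Z(N)(1+O(\delta))$ zeros in $I$, all simple. They strictly interlace points $1=\tau_0>\dots>\tau_k=-1$ at which $|Y(\tau_i)|\ge M/\sqrt{M^2+K^2}$.*

*Proof.* We first locate an eigenvalue of the self-adjoint operator

$$\mathcal L=-\frac{d^2}{d\psi^2}-K^2\sin^2\psi$$

on $[0,\pi]$ with Neumann conditions. Let $N/2\le M_0\le N$ and $d=\min(1,M_0/K)$. By (3.2), $M_0d\ge c/\delta$. Fix a smooth cutoff $\chi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Set

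$$y_0(\psi)=\chi(\psi/d)\cos\Phi(\psi),\qquad\Phi(\psi)=\int_0^\psi\sqrt{M_0^2+K^2\sin^2t}\,dt .$$

On $[0,d]$, we have $M_0\le\Phi'\le\sqrt2M_0$ and $|\Phi''|\le K$. Hence $\|y_0\|_{L^2}\ge c\sqrt d$, while

$$|(\mathcal L-M_0^2)y_0|\le C(d^{-2}+M_0/d+K)\le C\delta M_0^2$$

on that interval. The residual vanishes elsewhere. By the spectral theorem, $\mathcal L$ has an eigenvalue $M^2$ with $|M-M_0|\le C_1\delta N$, where $C_1$ is absolute.

Take $M_0=N(1-(A+C_1)\delta)$. Then $M=N(1+O(\delta))$ and $M\le N(1-A\delta)$. Since $J(N)/N$ is increasing,

$$J(M)\le L-A\log L. \tag{4.1}$$

Let $y$ be the eigenfunction with $y(0)=1$. It is entire, even, and $2\pi$-periodic. Thus $y(\psi)=Y(\cos\psi)$ for an entire function $Y$ satisfying

$$(1-z^2)Y''-zY'+\bigl(M^2+K^2(1-z^2)\bigr)Y=0. \tag{4.2}$$

The eigenvalue is simple, so $Y$ is even or odd. By (4.2), the logarithmic growth rate of $K|Y|+|Y'|$ along rays is at most $K+o(1)$ as $|z|\to\infty$, uniformly in direction. Hence $Y$ has exponential type at most $K$.

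*(a)* Put $Q=M^2+K^2\sin^2\psi$. On $[0,\pi/2]$, the quantity $y^2+y'^2/Q$ has derivative $-Q'y'^2/Q^2\le0$. This proves $|Y|\le1$ on $I$.

Next put $\tilde y(s)=Y(\cosh s)$. It satisfies

$$\tilde y''=V\tilde y,\qquad V=M^2-K^2\sinh^2s,\qquad\tilde y(0)=1,\qquad\tilde y'(0)=0.$$

Let $s_0$ be the positive zero of $V$. On $[0,s_0)$, both $\tilde y$ and $\tilde y'$ are nonnegative and $V$ decreases. Therefore

$$(\tilde y'+\sqrt V\tilde y)'\le\sqrt V\,(\tilde y'+\sqrt V\tilde y),$$

which gives $\tilde y'\le Me^{J(M)}$. Beyond $s_0$, the derivative $\tilde y'$ decreases until its first zero $s_1$. For $s\ge2s_0$ we have $-V\ge M^2$, so Sturm comparison gives $s_1\le2s_0+\pi/M$. Using (3.1), we obtain on $[0,s_1]$

$$0<\tilde y\le1+(2Ms_0+\pi)e^{J(M)}\le(4J(M)+5)e^{J(M)}.$$

For $s\ge s_1$, the quantity $\tilde y^2+\tilde y'^2/|V|$ is nonincreasing, so the same bound holds for $|\tilde y|$. Parity and (4.1) complete the proof of (a).

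*(b)* Differentiate (4.2) $j$ times and set $z=1$:

$$(2j+1)Y^{(j+1)}=(M^2-j^2)Y^{(j)}-K^2\left(2jY^{(j-1)}+j(j-1)Y^{(j-2)}\right).$$

By (3.2), both $M^{-2}$ and $K^2/M^4$ are $O(\delta^2)$. Induction gives $Y^{(m)}(1)=M^{2m}(1+O(\delta^2))/(2m-1)!!$, which proves (b).

*(c)* Let $\vartheta$ be the continuous argument of $\sqrt Q\,y-iy'$, with $\vartheta(0)=0$. Then

$$\vartheta'=\sqrt Q-\frac{Q'}{4Q}\sin2\vartheta .$$

This angle crosses multiples of $\pi/2$ only upward, and $\vartheta(\pi)=k\pi$, where $k$ is the number of zeros of $y$. Hence

$$\pi|k-Z(M)|\le\tfrac12\log(1+K^2/M^2)\le K/M.$$

By (3.2) and (3.4), $k=Z(N)(1+O(\delta))$. Take $\tau_i=\cos\psi_i$, where $\vartheta(\psi_i)=i\pi$. The quantity $Qy^2+y'^2$ equals $M^2$ at $0$, is nondecreasing on $[0,\pi/2]$, and is symmetric about $\pi/2$. Since $y'(\psi_i)=0$, the lower bound for $|Y(\tau_i)|$ follows. ∎

We can now prove (1.3).

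**Theorem 6.** *Fix $m\ge1$. As $u\to0$, uniformly for $K\ge1$,*

$$E_m(K,u)=\frac{uN^{2m}}{(2m-1)!!}\,(1+O(\delta)).$$

*Proof.* Take $A=2$ in Lemma 5. The functions $uY$ and $-uY$ belong to $\mathcal B_K$ and are compatible with zero data on every grid. Any method has error at least $uY^{(m)}(1)$ for one of them. This proves the lower bound.

Theorem 4 gives the upper bound for $K\le1/u$. For $K>1/u$, put $K_0=L^2$ and cover $I$ by finitely many subintervals of length $2K_0/K$. If $f\in\mathcal B_K$ and $x_*$ is real, then $f(x_*+K_0x/K)$ belongs to $\mathcal B_{K_0}$. Applying a method on each subinterval gives

$$E_m(K,u)\le(K/K_0)^mE_m(K_0,u).$$

Theorem 4 for $K_0$, together with (3.3) for $K_0$ and $K$, completes the proof. ∎

The number of points in Theorem 4 is also asymptotically minimal, even if the error is allowed to grow by a factor of $L$. As in the theory of $n$-widths [13], the proof finds a function that vanishes on any grid that is too small.

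**Theorem 7.** *Fix $m\ge1$ and let $K\ge1$. Every method with error at most $L\,E_m(K,u)$ uses at least $Z(N)(1-C\delta)$ points.*

*Proof.* Every $f\in\mathcal B_K$ that vanishes on the grid of such a method satisfies

$$\|f^{(m)}\|\le L\,E_m(K,u)\le CuLN^{2m}. \tag{4.3}$$

First let $K\le L^3$. By (3.2), the right side of (4.3) is at most $CuL^{4m+1}$. Apply Lemma 5 with $A=4m+6$, and suppose the grid has at most $k$ points. Add points so that it has exactly $k$ distinct ones.

Let $q$ and $q_0$ be real polynomials of degree $k$ that vanish on this grid and at the zeros of $Y$ in $I$, respectively. Scale $q$ so that

$$\max_i|q(\tau_i)/q_0(\tau_i)|=1.$$

The signs of $q_0(\tau_i)$ alternate, so Lagrange interpolation at the $\tau_i$ gives $|q(x)|\le|q_0(x)|$ for real $|x|\ge1$.

The function $F=Yq/q_0$ is entire, has type at most $K$, and vanishes on the grid. It satisfies $|F|\le5L^{1-A}/u$ on $\mathbb R\setminus I$, and Lemma 5(c) gives $\|F\|\ge L^{-3}$. Thus $f=F/\sup_{\mathbb R}|F|$ belongs to $\mathcal B_K$, and $\|f\|\ge uL^{A-4}/5$. Since $f$ has $k\ge m$ zeros in $I$, Rolle's theorem gives

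$$\|f^{(m)}\|\ge2^{-m}\|f\|\ge cuL^{4m+2}.$$

This contradicts (4.3).

Now let $K>L^3$. By (3.3) and (3.4), $Z(N)=(2K/\pi)(1+O(1/L))$. The real trigonometric polynomials of period $2$ with wavenumbers in $[K/L,K]$ therefore form a space of dimension $Z(N)(1+O(1/L))$. If the grid has fewer points than this dimension, one such polynomial $f$ vanishes on the grid and has $\|f\|=1$. It belongs to $\mathcal B_K$.

Bohr's inequality [4] states that $\sup|f|\le\frac\pi{2\lambda}\sup|f'|$ for a trigonometric polynomial with no wavenumber in $(-\lambda,\lambda)$. It gives $\|f^{(m)}\|\ge(2K/(\pi L))^m$. The right side of (4.3) is at most $CuL(KL)^m$, and we again have a contradiction. ∎

## 5 Choice of the mapping parameter in the Kosloff–Tal-Ezer method

We return to the map in (1.1), now with arbitrary $n\ge1$ and $0<\alpha<1$. Write

$$\alpha=\sin\gamma=\operatorname{sech}\lambda,\qquad\nu=K/\gamma,\qquad\sigma=n\gamma,\qquad M^2=n^2h'(1)=n^2\gamma\sinh\lambda,$$

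where $0<\gamma<\pi/2$ and $\lambda>0$. Since $(1-\sqrt{1-\alpha^2})/\alpha=e^{-\lambda}$, the customary choice in (1.1) is $n\lambda=L$.

We have $M\le n$, because $\gamma\sinh\lambda=\gamma\cot\gamma\le1$. Direct calculation gives (2.2) with

$$a(z)=\frac{\gamma(1-z)}{\sin\gamma(1-z)}\cdot\frac{\sin2\gamma}{\sin\gamma(1+z)}.$$

For $\gamma\ge\pi/3$, take $\epsilon=\pi/(2\gamma)-1$. In $U$, the first factor is bounded and $|\sin\gamma(1+z)|\ge\cos\gamma$, so $|a|\le C$. Also, $\mu$ is comparable to $n\lambda$. Section 2 therefore applies whenever $\lambda\to0$ and $n\lambda\to\infty$.

The discretization error has an exact representation. For $t\ge\lambda$, define $s\ge0$ by

$$\cosh t=\cosh s\cosh\lambda.$$

Let $\omega$ be the polynomial used in Lemma 3.

**Lemma 8.** *Let $f\in\mathcal B_K$, $\nu\le n$, and $r=f\circ h^{-1}-p$. Put $A_\pm=\operatorname{Im}f(\pm(\pi/2+is)/\gamma)$. For $\xi$ off the real rays $|\xi|\ge1/\alpha$,*

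$$r(\xi)=-\frac{\omega(\xi)}\pi\int_\lambda^\infty\left(\frac{A_+}{\cosh t-\xi}-\frac{(-1)^nA_-}{\cosh t+\xi}\right)\frac{dt}{\sinh nt}. \tag{5.1}$$

*If also $\nu\le n-1$ and $n\lambda\ge2$, then*

$$\max_{\mathcal E_n}|r|\le C\log(n+1)\,e^{-\lambda\sqrt{(n-1)^2-\nu^2}}. \tag{5.2}$$

*Proof.* The function $F(\xi)=f(\arcsin(\alpha\xi)/\gamma)$ is analytic off the two rays and grows no faster than $|\xi|^\nu$. Hermite's integral

$$r(\xi)=\frac{\omega(\xi)}{2\pi i}\oint\frac{F(z)\,dz}{\omega(z)(z-\xi)}$$

can therefore be deformed onto the rays. At $z=\cosh t$, the jump of $F$ is $2iA_+$, and $\omega(z)=-\sinh t\sinh nt$. This gives the first term of (5.1). The second follows by reflection, using $\omega(-\xi)=(-1)^{n+1}\omega(\xi)$.

For (5.2), note that $|A_\pm|\le e^{\nu s}$. By (3.8), with $\zeta=it$ and $\zeta=\pi+it$,

$$\max_{\mathcal E_n}|r|\le C\int_\lambda^\infty(1+1/t)\,e^{\nu s-nt}\,dt.$$

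Convexity of $x\mapsto\cosh\sqrt x$ gives $\cosh s\cosh\lambda\ge\cosh\sqrt{s^2+\lambda^2}$, so $t^2\ge s^2+\lambda^2$. The Cauchy–Schwarz inequality then gives

$$nt-\nu s\ge t+\lambda\sqrt{(n-1)^2-\nu^2}.$$

Integration proves (5.2). ∎

For a sine wave, there is no cancellation in (5.1) at the edge. This yields a matching lower bound.

**Lemma 9.** *Suppose $u\to0$, $K\to\infty$, and $\lambda\to0$, with $K=O(n)$ and $n\lambda=O(L)$. For each fixed $\tau>0$, some $f\in\mathcal B_K$ has discretization error at least*

$$K^m\exp\left(-\lambda\left(n\sqrt{1+\tau^2}-\tau\min(\nu,n)\right)-o(L)\right).$$

*Proof.* Let $\nu_0$ be the largest even integer not exceeding $\min(\nu,n)$, and take $f(x)=\sin(\nu_0\gamma x)$. Lemma 8 applies with $K$ replaced by $\nu_0\gamma$, and $A_+=-A_-=\pm\sinh\nu_0s$.

Put $\Delta=f-p\circ h=r\circ h$. Since $\omega'(1)=-2n$ and $h'(1)\ge\lambda$, formula (5.1) gives

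$$|\Delta'(1)|\ge\frac{4n\lambda}\pi\int_\lambda^\infty\frac{\sinh\nu_0s}{\sinh nt}\,\frac{dt}{\sinh^2t}.$$

Restrict the integral to $\tau\lambda\le s\le\tau\lambda(1+1/L)$. On this range,

$$t=\lambda\left(\sqrt{1+\tau^2}+o(1)\right),\qquad\frac{dt}{ds}=\frac{\tanh s}{\tanh t}\ge c.$$

Because $(1-e^{-2x})/x$ decreases and $\nu_0s\le nt$,

$$\frac{\sinh\nu_0s}{\sinh nt}\ge\frac{\nu_0s}{nt}\,e^{\nu_0s-nt}.$$

It follows that

$$|\Delta'(1)|\ge\frac{c\nu_0}L\exp\left(-\lambda\left(n\sqrt{1+\tau^2}-\nu_0\tau\right)-o(L)\right).$$

The grid spacing is at most $\pi/n$, since $\left|\frac d{d\phi}h^{-1}(\cos\phi)\right|\le\alpha/\gamma\le1$. Rolle's theorem on $[x_m,1]$ therefore gives

$$|\Delta'(1)|\le(m\pi/n)^{m-1}\|\Delta^{(m)}\|.$$

Both $n$ and $\nu_0$ are at least $cK$, and $\nu_0$ is within $2$ of $\min(\nu,n)$. The lemma follows. ∎

Let $e_m(n,\alpha)$ denote the error of the Kosloff–Tal-Ezer method. The number of points per wavelength is $\pi n/K$.

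**Theorem 10.** *Fix $m\ge1$, and let $u\to0$ with $K\le1/u$ and $K/L\to\infty$.*

*(a) If $2K/(\pi n)\to\rho\in(0,1)$, then*

$$\frac{\inf_\alpha e_m(n,\alpha)}{E_m(K,u)}\to\left(\frac\pi{4\rho\sqrt{1-\rho^2}}\right)^m.$$

*Every choice of $\alpha$ that attains this limit satisfies (1.5).*

*(b) When both parameters are free,*

$$\frac{\inf_{n,\alpha}e_m(n,\alpha)}{E_m(K,u)}\to\left(\frac\pi2\right)^m.$$

*Every choice that attains this limit has $\pi n/K\to2\sqrt2$ and $n\lambda/L\to\sqrt2$.*

*(c) If $2K/(\pi n)\to\rho\in(0,1)$ and $\alpha$ is given by (1.1), then*

$$e_m(n,\alpha)=K^mu^{\sqrt{1-\rho^2}+o(1)},\qquad\text{whereas}\qquad E_m(K,u)=K^mu^{1+o(1)}.$$

*Proof.* By Theorem 6 and (3.3),

$$E_m\sim\frac{u(4KL/\pi)^m}{(2m-1)!!}.$$

For the lower bounds in (a) and (b), it suffices to consider sequences along which $e_m/E_m$ is bounded.

Take $f=0$ and $\hat f_j=(-1)^ju$. With $P=T_n\circ h$, we obtain

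$$u\|P^{(m)}\|\le e_m. \tag{5.3}$$

Since $\|P\|=1$, the Landau–Kolmogorov inequality on an interval,

$$\|P'\|\le C\left(\|P\|+\|P\|^{1-1/m}\|P^{(m)}\|^{1/m}\right),$$

gives $M^2=P'(1)=O(KL)$. Theorem 7 gives $n\ge(1-o(1))2K/\pi$. Hence

$$\tanh\lambda\le\gamma\sinh\lambda=M^2/n^2=O(L/K).$$

It follows that $\lambda\to0$, $\gamma\to\pi/2$, and $n\lambda\le M^2/(n\gamma)=O(L)$.

Pass to a subsequence along which $2K/(\pi n)\to\rho\in[0,1]$ and $n\lambda/L\to\ell<\infty$. Then $\nu/n\to\rho$. Since $e_m\le K^mu^{1+o(1)}$, Lemma 9 gives

$$\ell\left(\sqrt{1+\tau^2}-\rho\tau\right)\ge1$$

for every $\tau>0$. Taking the infimum over $\tau$, we find

$$\ell\sqrt{1-\rho^2}\ge1. \tag{5.4}$$

In particular, $n\lambda\to\infty$, so the first assertion of Theorem 2 applies to (5.3). As $M^2\sim K(n\lambda)(n/\nu)$, the boundedness of $e_m/E_m$ forces $\rho>0$, and

$$\liminf\frac{e_m}{E_m}\ge\left(\frac{\pi\ell}{4\rho}\right)^m\ge\left(\frac\pi{4\rho\sqrt{1-\rho^2}}\right)^m\ge\left(\frac\pi2\right)^m.$$

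The second inequality is an equality only if $\ell=(1-\rho^2)^{-1/2}$, and the third only if $\rho=1/\sqrt2$. This proves the lower bounds in (a) and (b), together with the necessary conditions on the parameters.

Conversely, let $2K/(\pi n)\to\rho\in(0,1)$, and choose $n\lambda=\ell L$ with $\ell\ge1$ fixed. Then $\lambda\to0$, $M^2\sim\ell KL/\rho$, and

$$\frac{\sigma\Lambda_n}{M^2}\le\frac2{\pi\ell}+o(1)<\frac34.$$

Theorem 2, Lemma 1, and (5.2) give

$$e_m\le\left(\left(\frac{\pi\ell}{4\rho}\right)^m+o(1)\right)E_m+K^mu^{\ell\sqrt{1-\rho^2}+o(1)}. \tag{5.5}$$

If $\ell\sqrt{1-\rho^2}>1$, the last term is $o(E_m)$. Letting $\ell$ decrease to $(1-\rho^2)^{-1/2}$ proves (a). Taking $\rho=1/\sqrt2$ proves (b).

For (c), set $\ell=1$. The upper bound is (5.5), and the lower bound is Lemma 9 with $\tau=\rho/\sqrt{1-\rho^2}$. ∎

At four points per wavelength, the resolution used for the oscillatory examples in [16], the exponent in (c) is $\sqrt3/2$. Rebalancing as in (a) recovers the lost power of $u$. The error is then asymptotically $(\pi/\sqrt3)^m$ times that of the ellipse map, which uses half as many points.
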